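\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\hp}{\widehat{p}}

\begin{document}
\title{A Short Proof of $\varepsilon$-Optimality for the Parameter-Free Learning Automaton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parameter-free learning automaton (PFLA) of Ge, Li, Li and Ren estimates by simulation how likely each action is to be optimal, and plays the less observed of the two leading actions. Its $\varepsilon$-optimality was originally argued by passing to Dirac limits of the posteriors and showing, case by case, that every action is played infinitely often.

In this paper, we replace that analysis by a pigeonhole argument: the first time any action is played for the $(n+1)$th time, both leading actions have exactly $n$ observations. It is therefore enough to compare the posteriors at one common sample size, which Chebyshev's inequality does. The proof evaluates no integral. It also covers two points that the original argument passes over, namely equal reward probabilities among non-optimal actions and the effect of simulation errors on selection and stopping.
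\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{learning} automaton (LA) tries to find the best of finitely many actions from random rewards and penalties. The usual guarantee sought for such a scheme is \emph{$\varepsilon$-optimality}: suitable parameters make it settle on the best action with probability as close to one as desired.

Ge, Li, Li and Ren \cite{ge} introduced PFLA, a Bayesian scheme with a stopping threshold $\eta$ and a number $N$ of Monte Carlo replications. Their main theorem says that the estimate $\widehat{Pr}(\mathcal{H}_m)$ attached to the optimal action tends to one almost surely as $t\to\infty$, $N\to\infty$ and $\eta\to1$. Their proof, the only one known to us, rests on four lemmas and on a partition of the actions into those played finitely and infinitely often.

This paper makes three contributions.
\begin{enumerate}
\item We prove the theorem from two short lemmas, neither of which involves the exploration strategy. The strategy enters only through a three-sentence counting argument.
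\item The proof applies to the algorithm as it is run, with finite $N$ and arbitrary tie-breaking. Non-optimal actions may have equal reward probabilities.
\item The time $t_0$ in the theorem is uniform in $N$ and $\eta$, and the same argument shows that the automaton stops and that its answer is correct.
\end{enumerate}

Section~\ref{sec:relate} fixes the setting and credits earlier ideas. Section~\ref{sec:algorithm} recalls the scheme. Section~\ref{sec:analysis} contains the whole proof, Section~\ref{sec:compare} compares it with the original, and Section~\ref{sec:conclusion} concludes.

\section{Related Works}
\label{sec:relate}
As in \cite{ge}, a stationary P-model environment has $r\ge2$ actions $a_1,\dots,a_r$. Each play of $a_i$ is rewarded independently with probability $c_i\in(0,1)$. The optimal action $a_m$ satisfies $c_m>c_i$ for $i\ne m$. Its uniqueness is implicit in the theorem, since two estimates cannot both exceed $1/2$. Nothing else is assumed about the $c_i$. Table~\ref{tab:notation} lists the notation.

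\begin{table}[h]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{cl}
\hline
Symbol & Explanation\\
\hline
$S_i$ & number of plays of $a_i$ before the current iteration\\
$Z_i(n)$ & number of rewards in the first $n$ plays of $a_i$\\
$e_i(n)$ & a draw from the posterior of $c_i$ after $n$ plays\\
$p_i$ & $Pr(\mathcal{H}_i)$, the posterior probability that $a_i$ is optimal\\
$\hp_i$ & $\widehat{Pr}(\mathcal{H}_i)$, its Monte Carlo estimate\\
\hline
\end{tabular}
\end{table}

\subsection{How does one show that no action is neglected?}
The nearest relatives of PFLA are the top-two rules of Russo \cite{russo}. His top-two probability sampling takes the two actions with the largest $p_i$ and chooses between them with a biased coin. The analyses of top-two rules in \cite{qin,shang,jourdan} first prove that every action is sufficiently explored. They assume pairwise distinct means, and Jourdan \emph{et al.} \cite{jourdan} note that exploration is the only step that uses this assumption. Nguyen and Dam \cite{nguyen} allow equal non-optimal means in a high-probability stopping bound for a rule that penalizes large counts. These works seek sharp rates for other algorithms, and we use none of their results.

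\subsection{Which ideas are borrowed?}
That a nearly certain posterior requires many plays of every action, and is therefore correct, is the idea of Lemmas 2 and 3 in \cite{ge}. Our Lemma~\ref{lem:certain} is a uniform version with a direct proof. That playing the less known of two candidates gives control of both is used in the analysis of UGapE \cite{gabillon}, and pigeonhole counts of plays appear in \cite{qin,shang}. Drawing all rewards in advance is a standard device \cite{lattimore}. Comparing beta draws with fixed thresholds is familiar from the analysis of Thompson sampling \cite{agrawal}.

The step that we have not seen elsewhere is the reduction to one iteration at which both candidates have the same prescribed count.

\section{The Parameter-Free Learning Automaton}
\label{sec:algorithm}
\subsection{Self-Judgment}
Starting from the prior $Beta(2,1)$, the posterior of $c_i$ after $n$ plays is the law of
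\[
e_i(n)\sim Beta\bigl(Z_i(n)+2,\;n-Z_i(n)+1\bigr).
\]
We write $Pr$ for probability over such draws, taken independently with the rewards held fixed. Thus
\[
p_i=Pr\{e_i(S_i)>e_j(S_j)\text{ for all }j\ne i\}.
\]
A \emph{replication} draws $e_1(S_1),\dots,e_r(S_r)$ afresh and is won by the action with the largest draw. The estimate $\hp_i$ is the fraction of $N$ independent replications won by $a_i$. Both $(p_i)$ and $(\hp_i)$ sum to one.

\subsection{Exploration Strategy}
Algorithm~\ref{alg} restates the scheme. Ties may be broken by any fixed rule that uses the history and independent coins.

\begin{algorithm}[h]
\caption{PFLA \cite{ge}, with $N\ge1$ and $\eta<1$}
\label{alg}
\begin{algorithmic}[1]
\State Set $S_i=0$ for all $i$.
\Repeat
\State Compute $\hp_1,\dots,\hp_r$ from $N$ new replications.
\State Take two actions with the largest $\hp_i$ as \emph{candidates}.
\State Play a candidate with the smaller $S_i$, and update its count and posterior.
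\Until $\max_i\hp_i>\eta$
\State Report an action with the largest $\hp_i$.
\end{algorithmic}
\end{algorithm}

We denote by $\hp_i(t)$ the estimate held at time $t$. It is the one computed in iteration $t$, or the last one computed if the automaton has already stopped.

\subsection{The Probability Space}
An almost sure limit in $N$ and $\eta$ requires all runs to be defined together. Draw a \emph{table} of independent Bernoulli variables $X_{i,k}$ with means $c_i$. In every run, the $k$th play of $a_i$ returns $X_{i,k}$, so that $Z_i(n)=\sum_{k\le n}X_{i,k}$.

For each $N$, let $R_N$ be the run that stops only when $\max_i\hp_i=1$. The run with any threshold $\eta<1$ is an initial segment of $R_N$. The internal randomness of the runs is independent of the table, and may be coupled in any way across different $N$. For each pair $(N,\eta)$, this construction has exactly the law of Algorithm~\ref{alg}.

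\section{Performance Analysis}
\label{sec:analysis}
We use the strong law of large numbers, the central limit theorem, Kolmogorov's zero--one law, the Borel--Cantelli lemma, Chebyshev's inequality, and two further textbook facts.

First, given the table, $e_i(n)$ is distributed as the $(Z_i(n)+2)$th smallest of $n+2$ independent uniform variables on $(0,1)$, and has
\begin{equation}
\label{eq:moments}
\text{mean }\frac{Z_i(n)+2}{n+3},\qquad\text{variance}\le\frac{1}{4(n+4)}.
\end{equation}
Second, given the table and the earlier iterations, $N\hp_i$ is binomial with parameters $N$ and $p_i$. By Hoeffding's inequality \cite{hoeffding}, for $x>0$ each of the events $\hp_i\ge p_i+x$ and $\hp_i\le p_i-x$ then has conditional probability at most $\exp(-2Nx^2)$.

\subsection{Two Properties of the Posterior}
Once the table is fixed, each $p_i$ is a function of the counts $S=(S_1,\dots,S_r)$. Both lemmas concern these functions, so they hold however the actions are chosen.

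\begin{lemma}
\label{lem:certain}
For almost every table and every $\rho<1$, there is $w>0$ with the following property. If $\max_ip_i>1-w$ at some iteration, then $p_m>\rho$ at that iteration and at all later ones.
\end{lemma}
\begin{IEEEproof}
Choose $d>0$ with $2d\le\min(c_i,1-c_i)$ for all $i$ and $2d\le c_m-c_i$ for all $i\ne m$. Put
\[
q_i(n)=Pr\{|e_i(n)-c_i|<d\},\qquad Q(S)=\prod_iq_i(S_i).
\]
Each $q_i(n)$ is positive, and $q_i(n)\to1$ by the strong law, \eqref{eq:moments} and Chebyshev's inequality. Hence $Q_*=\inf_SQ(S)>0$, and there is $K$ such that $Q(S)>\rho$ whenever all $S_i\ge K$.

If every draw is within $d$ of its $c_i$, then $a_m$ wins. Thus $p_m\ge Q(S)$.

Now fix any $j$. With probability at least $Q_*$, all draws other than that of $a_j$ lie in $(d,1-d)$. Independently, $e_j(S_j)$ falls in each of $(0,d)$ and $(1-d,1)$ with probability at least $d^{S_j+2}$, which is the chance that all of its $S_j+2$ uniform variables do so. Then $a_j$ loses in the first case and wins in the second, so
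\begin{equation}
\label{eq:floor}
\min(p_j,1-p_j)\ge d^{S_j+2}Q_*.
\end{equation}

Take $w=d^{K+2}Q_*$. If $\max_ip_i>1-w$, the left side of \eqref{eq:floor} is less than $w$ for every $j$, so all $S_j>K$. Counts never decrease, and therefore $p_m\ge Q(S)>\rho$ from then on.
\end{IEEEproof}

\begin{lemma}
\label{lem:equal}
For almost every table and every $\gamma>0$, there is $n\ge1$ such that $\min(p_i,p_j)\le\gamma$ whenever $i\ne j$ and $S_i=S_j=n$.
\end{lemma}
\begin{IEEEproof}
Let $D_n=\min_{i\ne j}|Z_i(n)-Z_j(n)|$. Suppose that $D_n>0$ and $S_i=S_j=n$, with $Z_i(n)<Z_j(n)$, say. By \eqref{eq:moments} and Chebyshev's inequality,
\[
p_i\le Pr\{e_i(n)>e_j(n)\}\le\frac{n+3}{2D_n^2}.
\]
So it suffices to show that $\Lambda=\limsup_nD_n/\sqrt n$ is almost surely infinite.

By the zero--one law, $\Lambda$ is almost surely a constant in $[0,\infty]$. Label the actions so that $c_1\ge\dots\ge c_r$, and fix $L>0$. The variables $Y_i=(Z_i(n)-nc_i)/\sqrt n$ converge jointly in law to independent nondegenerate normal variables. Hence the event that $Y_i-Y_{i+1}>L$ for all $i<r$ has probability bounded away from zero for large $n$. It therefore occurs infinitely often with positive probability. This event implies $D_n>L\sqrt n$, so $\Lambda\ge L$, and $L$ was arbitrary.
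\end{IEEEproof}

\begin{remark}
The second paragraph of this proof is needed only when some reward probabilities coincide. Otherwise $D_n$ grows linearly by the strong law.
\end{remark}

\subsection{Proof of $\varepsilon$-optimality}
\begin{theorem}
\label{thm}
In any environment of Section~\ref{sec:relate}, the following holds with probability one. For every $\varepsilon>0$ there are $N_0<\infty$, $t_0<\infty$ and $\eta_0<1$ such that, for all $N\ge N_0$ and $\eta\in(\eta_0,1)$, PFLA stops and
\begin{equation}
\label{eq:main}
\hp_m(t)>1-\varepsilon\qquad\text{for all }t\ge t_0.
\end{equation}
In particular, $\widehat{Pr}(\mathcal{H}_m)\to1$ almost surely as $N\to\infty$, $t\to\infty$ and $\eta\to1$ jointly.
\end{theorem}
\begin{IEEEproof}
Since countably many values of $\varepsilon$ suffice, fix $\varepsilon\in(0,1)$. Condition on a table for which both lemmas hold. Take $w$ from Lemma~\ref{lem:certain} with $\rho=\exp(-\varepsilon^2/4)$, and $n$ from Lemma~\ref{lem:equal} with $\gamma=w/(2r)$. Set
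\[
t_0=rn+1,\qquad\eta_0=1-2(r-1)\gamma.
\]
Call an iteration \emph{settled} if $p_m>\rho$. Call $R_N$ \emph{accurate} if $|\hp_i-p_i|\le\gamma$ for all $i$ in each iteration $t\le t_0$ that it performs.

\emph{Step 1: if $R_N$ is accurate and $\eta>\eta_0$, the run with threshold $\eta$ performs an iteration $\sigma\le t_0$ from which on all iterations are settled.}

It is enough to find an iteration $\sigma\le t_0$ with $\max_i\hp_i\ge\eta_0$. Indeed, there $\max_ip_i\ge\eta_0-\gamma>1-w$, and Lemma~\ref{lem:certain} applies. If the run stops by time $t_0$, its last iteration will do.

Otherwise, some action is played $n+1$ times in the first $rn+1$ iterations. Let $\sigma$ be the first iteration that plays an action whose count is $n$. No count exceeds $n$ at that moment, and the candidate played has the smaller count, so \emph{both candidates have count exactly $n$}.

By Lemma~\ref{lem:equal} and accuracy, one of the candidates has $\hp_i\le2\gamma$. The candidates hold the two largest estimates, so all estimates but the largest are at most $2\gamma$. The largest is thus at least $\eta_0$.

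\emph{Step 2: almost surely, for all large $N$, the run $R_N$ is accurate, has finitely many settled iterations, and has $\hp_m>1-\varepsilon$ in each of them.}

Let $M$ be the number of settled iterations of $R_N$. Whether iteration $t$ is performed and settled is decided before its replications are drawn. If it is, then with conditional probability at least $\rho^N$ the action $a_m$ wins them all and $R_N$ ends. A run ends at most once, so summing over $t$ gives $\rho^N\EE[M]\le1$. In particular, $M<\infty$ almost surely.

Since $\rho\ge1-\varepsilon/2$, Hoeffding's inequality bounds the probability that some settled iteration has $\hp_m\le1-\varepsilon$ by
\[
\exp(-N\varepsilon^2/2)\,\EE[M]\le\exp(-N\varepsilon^2/4).
\]
It also bounds the probability that $R_N$ is not accurate by $2rt_0\exp(-2N\gamma^2)$. Both bounds are summable in $N$, so the Borel--Cantelli lemma gives the claim for all $N$ from some $N_0$ on.

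Now let $N\ge N_0$ and $\eta\in(\eta_0,1)$. By Step 1, all iterations from $\sigma$ on are settled. By Step 2, there are finitely many of them, and each has $\hp_m>1-\varepsilon$. For $t\ge t_0$, the estimate $\hp_m(t)$ comes from one of these iterations, which proves \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
The constants can be made deterministic. Fix $\varepsilon\le1/2$, and let $G_k$ be the event that the conclusion holds with $N_0=t_0=k$ and $\eta_0=1-1/k$. These events increase to an event of probability one. So for every $\delta>0$, some $k$ depending only on $\varepsilon$, $\delta$ and the environment has $\PP(G_k)>1-\delta$. For all $N\ge k$ and $\eta\in(1-1/k,1)$, PFLA then stops, reports $a_m$, and satisfies \eqref{eq:main} with $t_0=k$, with probability greater than $1-\delta$.
\end{remark}

\begin{remark}
The words ``with probability one'' are absent from the statement in \cite{ge}, but the proof there opens by identifying that statement with the almost sure limit above. They cannot be dropped: with probability $r^{-N}$, a given non-optimal action wins every replication of the first iteration, and the automaton stops with $\hp_m=0$.
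\end{remark}

\begin{remark}
The bound \eqref{eq:main} does not depend on the convention that a stopped automaton keeps its last estimate. The Appendix, which is not used above, shows that it also holds if the automaton never stops.
\end{remark}

\section{Comparison with the Original Proof}
\label{sec:compare}
Table~\ref{tab:compare} shows what replaces each part of the argument in \cite{ge}.

\begin{table}[h]
\caption{The two proofs}
\label{tab:compare}
\centering
\begin{tabular}{p{0.24\textwidth}p{0.2\textwidth}}
\hline
In \cite{ge} & Here\\
\hline
Lemma 1: Dirac limit through $L^p$ norms & Chebyshev's inequality\\[2pt]
Lemma 2: integration against Dirac masses & $p_m\ge Q(S)$\\[2pt]
Lemma 3: three cases of finite and infinite counts & Inequality \eqref{eq:floor}\\[2pt]
Main proof: partition of the actions and limiting integrals & Lemma~\ref{lem:equal} and the pigeonhole principle\\[2pt]
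Lemma 4: strong law for one posterior & Step 2, for the entire run\\
\hline
\end{tabular}
\end{table}

Two parts of our proof do work that the original omits. First, \cite{ge} replaces $\hp_i$ by $p_i$ at the outset, on the strength of a limit for one fixed posterior. The estimates, however, steer selection and stopping over an unbounded number of iterations. Step 2 accounts for this.

Second, \cite{ge} applies its Lemma 2 to the set of actions played infinitely often, which presumes that this set has a single best member. That is not automatic when non-optimal actions tie, as three do in the benchmark $E_8$ of \cite{ge}. The second paragraph of the proof of Lemma~\ref{lem:equal} handles such ties.

With exact probabilities and distinct $c_i$, both parts can be deleted. The conclusion $p_m\to1$ then follows from Lemma~\ref{lem:certain}, one more use of Chebyshev's inequality, and Step 1.

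\section{Conclusion}
\label{sec:conclusion}
In PFLA, the largest count can grow only when the two candidates have equal counts. Together with elementary bounds on beta distributions, this observation proves $\varepsilon$-optimality for the Monte Carlo algorithm itself. The constants depend on the environment, and we make no claim about the accuracy of a fixed choice such as $\eta=0.99$ and $N=1000$.

\appendix[The Scheme without Its Stopping Test]
Suppose that each run $R_N$ continues forever, which amounts to taking $\eta\ge1$. We show that, almost surely, \eqref{eq:main} still holds for all large $N$, with $t_0$ independent of $N$.

Fix $\varepsilon\in(0,1)$ and the table as before, but now choose $\rho\in[1/2,1)$ with $(1-\rho)^{\varepsilon/(2r)}\le1/8$. Step 1 and the bound on accuracy hold for any $\rho$. So almost surely, for all large $N$, every iteration from $t_0$ on is settled.

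By the strong law, \eqref{eq:moments} and Chebyshev's inequality, there is $C$, depending on the table, with $1-q_i(s)\le C/(s+1)$ for all $i$ and $s\ge0$. Consider a settled iteration, an index $j\ne m$, and $k=\min(S_m,S_j)$. Then $p_j\le1-\rho$ and
\[
p_j\le(1-q_m(S_m))+(1-q_j(S_j))\le\frac{2C}{k+1}.
\]

Let $B_j$ be the event $\hp_j\ge\varepsilon/r$. A union bound over sets of replications bounds its conditional probability by $2^Np_j^{\varepsilon N/r}$. Let $U_j$ be the event that $a_j$ wins the first replication and $a_m$ wins all the others. Its conditional probability is at least $2^{-N}p_j$. For $N\ge6r/\varepsilon$, the ratio of the two probabilities is at most
\[
4^Np_j^{\varepsilon N/r-1}\le4^Np_j^{\varepsilon N/(2r)}p_j^2\le2^{-N}\frac{4C^2}{(k+1)^2}.
\]

On $U_j$ the candidates are $a_m$ and $a_j$, and one of them is played at count $k$. Hence $U_j$ occurs at most twice for each value of $k$. The expected number of settled iterations in which $B_j$ occurs is therefore at most
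\[
2^{-N}\sum_{k\ge0}\frac{8C^2}{(k+1)^2},
\]
which is summable in $N$. By the Borel--Cantelli lemma, almost surely no $B_j$ occurs in a settled iteration once $N$ is large. Since $\hp_m\le1-\varepsilon$ implies some $B_j$, the claim follows.

\end{document}
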